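# Causal Behavior Discovery under Order-Neutral Confounding: Acyclicity Makes Linear Excitatory Models Identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two items can be correlated in a behavior log because one triggers the other, or because a hidden preference drives both. We ask whether these explanations can be separated when the preference changes over time and has no known model. We study linear sequence models whose effects are shared by all users. The hidden background is assumed to be *order-neutral*: its covariance between two items does not depend on which comes first. It may affect all items, with any rank, strength and memory. For stationary sequences with a nondegenerate spectrum, we prove that the covariances of the log determine an excitatory acyclic causal graph exactly, together with every effect at every lag. Acyclicity cannot be relaxed in this theorem. In a stable non-negative model with finite memory, any edge on a directed cycle can be absorbed by a suitable Gaussian order-neutral background. For non-negative acyclic effects, we give an estimator consisting of a strongly convex quadratic program and a least-squares problem. It uses windows of length $O(\kappa^2p)$, where $\kappa$ bounds the condition number of the spectral density and $p$ bounds the delay along causal paths. With finite fourth moments, its error on $m$ users is of order $m^{-1/2}$. We also treat logs observed from their start, and overlapping item clusters.

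## I. Introduction

A user buys a printer and later buys ink. Another user buys paper and later buys ink. A recommender should learn that the first pair is causal, while the second may only reflect a period of interest in office supplies. Wang et al. [1] brought this question into sequential recommendation. Their model, Causer, learns a directed acyclic graph (DAG) over items and uses it to filter each user's history. Under a faithfulness condition, they identify the item-level graph up to Markov equivalence. They leave latent confounders and changing preferences to future work.

These omissions are central to the problem. If a hidden interest raises the demand for both paper and ink, then paper does predict ink. A likelihood-based method will therefore draw an edge between them, however much data it has.

The informal discussion in [1] contains three principles that suggest a way out. A cause makes its effect more likely. Causal relations between items have no cycles. Items that merely share a cause, like beer and diapers, appear in interchangeable order. This leads to our question: *"Do these three principles determine the causal graph, with no model of the hidden preferences?"*

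There are three difficulties. (1) The confounder is an unknown matrix-valued function of the lag, so we cannot rely on conditional independences or rank constraints. (2) Confounding propagates along true edges. It can even make an effect appear to precede its cause (Section V-A). (3) The set of DAGs is not convex, and each user supplies only a finite window.

We address them through a *mirror filter*, which moves every effect from after its cause to before it. The filter satisfies a linear equation from which the confounder has disappeared, which resolves (1). For two solutions of this equation, a certain trace is a squared norm, while excitation and acyclicity give it the opposite sign. This resolves (2). A finite-window version of the same identity makes the learning objective strongly convex, which resolves (3).

Our contributions concern linear models with shared effects and an order-neutral background.

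- **Identifiability.** For stationary nondegenerate sequences, excitatory acyclic effects are determined exactly by second-order statistics. The memory may be infinite. No faithfulness, genericity or sparsity is needed (Theorem 1).
- **Necessity of acyclicity.** A family of graphs closed under edge deletion has this property if and only if all its members are acyclic. The counterexamples are Gaussian (Theorem 2 and Corollary 1).
- **Convex recovery.** With non-negative acyclic effects, bounded path delays and a spectral density bounded above and below, a convex algorithm recovers the effects from windows of fixed length (Theorem 3).
- **Short logs and clusters.** If logs are observed from their start and the first basket has nonsingular covariance, $l+1$ baskets determine non-negative acyclic effects up to lag $l$ (Theorem 4). Under rank conditions, a graph over overlapping clusters is identifiable given either the memberships or the existence of anchor items (Corollary 2).

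Section II gives the preliminaries, and Section III presents the method and its analysis. Section IV reviews related work. Section V examines the assumptions through exact examples, and Section VI concludes.

## II. Preliminaries

### A. Sequential Recommendation

There are $n$ items. The vector $x_t\in\mathbb R^n$ records the interactions of a random user in period $t$. For baskets it is a multi-hot vector, possibly zero. We study the model

$$x_t=\sum_{l\ge1}W_l\,x_{t-l}+z_t. \tag{1}$$

Here $(W_l)_{ba}$ is the effect of item $a$ on item $b$ after $l$ periods, and $z_t$ is the hidden **background**. The causal graph has an edge $a\to b$ when $(W_l)_{ba}\ne0$ for some $l$. A self-loop counts as a cycle.

The coefficients are absolutely summable. We also assume stability: the matrix with entries $\sum_l|(W_l)_{ba}|$ has spectral radius below one. This is automatic for a DAG. Except in Section III-E, $z$ is weakly stationary on $\mathbb Z$ and $x$ is the stationary solution of (1). Interactions before the observed window are thus unrecorded.

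**Definition 1.** The background is *order-neutral* if

$$\operatorname{Cov}(z_t^a,z_s^b)=\operatorname{Cov}(z_t^b,z_s^a)\qquad\text{for all }a,b,s,t.$$

A stationary background is *nondegenerate* if the absolutely continuous part of its spectral measure has a density that is positive definite almost everywhere (a.e.).

The following processes, and uncorrelated sums of them, are order-neutral:

- a permanent taste vector with any square-integrable distribution;
- any square-integrable function of the state of a stationary reversible Markov chain, where each user may have a different chain and a different function;
- a fixed vector times any scalar process. An example is an unrecorded printer purchase that raises the demand for paper and ink with proportional delay profiles.

To obtain a basket model, let $\pi_t$ be a hidden order-neutral preference process. Given its whole path and the past baskets, draw the items independently with probabilities $\pi_t+\sum_lW_lx_{t-l}$, assumed to lie in $[c,1-c]$ for some $c>0$. Then $z$ is $\pi$ plus a white noise that is uncorrelated with $\pi$ and has covariance at least $c(1-c)I$. In the stationary regime, $z$ is therefore order-neutral and nondegenerate.

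### B. Causal Discovery

A class of models is *identifiable* if any two members that give $x$ the same law have the same coefficients $(W_l)$. This is stronger than recovery of a Markov equivalence class.

**Definition 2.** The model is *excitatory* if the kernel $w(l)=(W_l)_{ba}$ of every edge satisfies

$$\sum_lw(l)>0,\qquad \sum_lw(l)\sin(l\omega)>0\quad\text{for all small enough }\omega>0.$$

By dominated convergence, this holds when $\sum l|w(l)|<\infty$, $\sum w(l)>0$ and $\sum l\,w(l)>0$. In particular, it covers every non-negative kernel with finite mean delay.

It also covers non-negative kernels that are eventually nonincreasing, including all summable power laws. Indeed, put $s_l(\omega)=\sum_{k=1}^l\sin k\omega\ge-\frac12\tan(\omega/4)$. Summation by parts writes the sine series as $\sum_l(w(l)-w(l+1))s_l(\omega)$. After division by $\omega$, Fatou's lemma gives a lower limit of at least $\sum_l l\,w(l)>0$.

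We identify a sequence of real matrices $(A_j)$ with the function $A(\omega)=\sum_jA_j\zeta^j$, where $\zeta=e^{-i\omega}$. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\bar A,\ A^\top,\ A^*$ | Conjugate, transpose, conjugate transpose |
| $\operatorname{asym}A$ | $A-A^\top$ |
| $\int$ | Average over $[-\pi,\pi]$ |
| $\lvert A\rvert$ | Frobenius norm |
| $\langle A,A'\rangle,\ \lVert A\rVert$ | $\int\operatorname{tr}(A^*A')$ and its norm, so $\lVert A\rVert^2=\sum_j\lvert A_j\rvert^2$ |
| $\lVert A\rVert_\infty$ | Supremum over $\omega$ of the operator norm |
| $Q,\ R,\ d$ | $I-W(\omega)$, $\ Q^{-1}$, $\ 1-\zeta$ |
| $F,\ \Sigma$ | Densities of the absolutely continuous spectra of $x$ and $z$ |
| $C_k$ | $\mathbb E[x_{t+k}x_t^\top]$ |

Equation (1) gives $F=R\Sigma R^*$, and $F^\top=\bar F$ because $F$ is Hermitian. A stationary background is order-neutral exactly when its spectral measure is symmetric, or equivalently real. In that case $\Sigma$ is real and symmetric.

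## III. The Mirror Method

### A. The Mirror Filter

The filter $Q$ recovers the background from the log. The filter $\bar R$ runs the causal dynamics backwards in time. We call their composition

$$X=\bar RQ$$

the *mirror filter*.

**Lemma 1.** *Suppose the background is order-neutral. Then, a.e.,*

$$XF=\bar FX^\top. \tag{2}$$

*Suppose also that all $W_l\ge0$, the graph is acyclic, and the lags along any directed path sum to at most $p$. Then*

$$X=I+dB,\qquad B=\sum_{j=-p}^{p-1}B_j\zeta^j,\qquad B_j\ge0,\qquad\operatorname{tr}(B_j^2)=0, \tag{3}$$

*where the inequalities are entrywise.*

*Proof.* The matrix $XF=\bar R\Sigma\bar R^\top$ is symmetric, which is (2). Next,

$$X-I=\bar R(Q-\bar Q)=d\,\bar R\sum_lW_l\,(\zeta^{-l}+\dots+\zeta^{l-1}).$$

For a DAG, $\bar R=\sum_{j<n}\bar W^j$. Hence $B$ has non-negative coefficients with the stated support. They are strictly triangular in a topological order of the graph, so $\operatorname{tr}(B_j^2)=0$. ∎

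Equation (2) is linear in $X$ and involves only the observable spectrum.

### B. Model Optimization

Suppose we know an integer delay bound $p\ge1$, and constants $\sigma>0$ and $\kappa\ge1$ with $\sigma I\preceq F\preceq\kappa\sigma I$. Rescale $x$ so that $\sigma=1$, and put

$$q=\lceil21\kappa^2p\rceil,\qquad T=2q+2p+1\le47\kappa^2p.$$

For a real sequence $A=(A_j)_{-p\le j<p}$ and for $|k|\le2q+p$, define

$$(\mathcal LA)_k=\operatorname{asym}\sum_jA_j(C_{k-j}-C_{k-j-1}),\qquad
\mathcal E(A)_k=\operatorname{asym}C_k+(\mathcal LA)_k.$$

These expressions use only the $C_k$ with $|k|<T$. Hats denote the same expressions computed from estimates $\hat C_k$. Finally, let

$$h(A)=\sum_j\operatorname{tr}(A_j^2).$$

On non-negative matrices, $h$ penalizes loops and two-cycles. It corresponds to the quadratic term of the trace-exponential penalty of NOTEARS [2]. By itself it is not convex.

**Algorithm 1.** The input is $T$ consecutive periods from each of $m$ users.

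1. For $0\le k<T$, let $\hat C_k$ be the average of $x_{1+k}x_1^\top$ over users. Put $\hat C_{-k}=\hat C_k^\top$.
2. Compute
$$\hat B=\arg\min_{A\ge0}\ 4\kappa q^2\|\hat{\mathcal E}(A)\|^2+h(A). \tag{4}$$
3. Among all $V=\sum_{l=1}^pV_l\zeta^l$ with real coefficients, return
$$\hat W=\arg\min_V\ \|(I-\bar V)(I+d\hat B)-(I-V)\|. \tag{5}$$

The algorithm has no acyclicity constraint and does not search over orderings.

### C. Identifiability Analysis

Our main theorem needs neither the delay bound nor the spectral bounds.

**Theorem 1.** *Consider two stationary models (1). Suppose each is excitatory and acyclic, with a nondegenerate order-neutral background. If they give $x$ the same autocovariance function, then they have the same $W_l$ for every $l$.*

*Proof.* Mark the second model with primes. Both models have the same $F$, which is positive definite a.e. Put $D=X-X'$. By (2), $DF=\bar FD^\top$, and hence a.e.

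$$\big|\bar F^{-1/2}DF^{1/2}\big|^2=\operatorname{tr}(\bar F^{-1}DFD^*)=\operatorname{tr}(D^\top D^*)=\operatorname{tr}(D\bar D). \tag{6}$$

Let $J(\omega)=\sum_lW_l\sin l\omega$, so that $X-I=2i\bar RJ$. This matrix and its conjugate are strictly triangular in the same order, so their product has trace zero. The same holds for $X'-I$, in a possibly different order. Only the cross terms of (6) remain:

$$\big|\bar F^{-1/2}DF^{1/2}\big|^2=-8\operatorname{Re}\operatorname{tr}(\bar RJR'J')
=-8\sum_{a,b,c,e}J_{bc}J'_{ea}\operatorname{Re}\big(\bar R_{ab}R'_{ce}\big). \tag{7}$$

Each entry of $R$ or $R'$ is a finite sum over directed paths. It is either identically zero, or continuous and positive at $\omega=0$. Each entry of $J$ or $J'$ is either identically zero, or positive for all small $\omega>0$. Thus there is an interval $(0,\omega_0)$ on which every summand in (7) that is not identically zero is positive.

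The left side of (7) is non-negative, so every summand is identically zero. Equation (7) now gives $X=X'$ at almost every frequency.

The equality $\bar RQ=\bar R'Q'$ says that $M=Q'R$ equals its own conjugate. But $M=I+\sum_{l\ge1}M_l\zeta^l$, with real summable coefficients. Hence $\sum_lM_l\sin l\omega=0$ a.e., and all $M_l$ vanish. Therefore $Q'=Q$. ∎

Equation (1) is well defined with cycles, since time already orders its variables. An acyclicity constraint might therefore look superfluous. The next theorem shows why it matters under confounding.

**Theorem 2.** *Let $W$ be stable and non-negative, with finitely many nonzero lags. Let $a\to b$ be an edge on a directed cycle, and let $W'$ be $W$ with this edge deleted. There is a stationary Gaussian process $x$ that satisfies (1) with both $W$ and $W'$, in each case with a nondegenerate order-neutral background.*

*Proof.* Let $w(\omega)=W(\omega)_{ba}$, and let $e_a,e_b$ be coordinate vectors. Then

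$$M=Q'R=I+e_b\,w\,e_a^\top R=I+e_b(u+iv)^\top$$

for real vectors $u(\omega)$ and $v(\omega)$, with $v$ odd in $\omega$.

We have $v_b=\operatorname{Im}(wR_{ab})$. Since the edge lies on a cycle, there is a walk from $b$ to $a$. So $wR_{ab}$ is a nonzero rational function of $\zeta$, with real Taylor coefficients, no constant term and no poles in the closed unit disk. Thus $v_b$ is real analytic and not identically zero, and it has finitely many zeros. Away from them, define

$$\Sigma=I-\frac{vv^\top}{v^\top v}+e_be_b^\top.$$

This function is real, symmetric, even and bounded. It is positive definite wherever $v_b\ne0$. Let $z$ be a centered Gaussian process with spectral density $\Sigma$, and let $x=Rz$.

The second background $z'=Q'x$ has density $M\Sigma M^*$. This is positive definite a.e., because $W'$ is also stable. Put $M_0=I+e_bu^\top$. Since $\Sigma v=v_be_b$, the vector $M_0\Sigma v$ is a multiple of $e_b$. Therefore

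$$\operatorname{Im}(M\Sigma M^*)=e_b(M_0\Sigma v)^\top-(M_0\Sigma v)e_b^\top=0,$$

and $z'$ is order-neutral. ∎

**Corollary 1.** *Let $\mathcal G$ be a family of directed graphs on the items, closed under edge deletion. Consider all real-valued, stable, stationary, excitatory models with graph in $\mathcal G$ and a nondegenerate order-neutral background. This class is identifiable if and only if every graph in $\mathcal G$ is acyclic.*

*Proof.* Sufficiency is Theorem 1. If some graph has a cycle, give its edges small positive weights at lag one and apply Theorem 2. ∎

### D. Recovery Analysis

**Theorem 3.** *Consider a stationary acyclic model with all $W_l\ge0$ and an order-neutral background. Suppose:*

*(i) the lags along any directed path sum to at most $p$;*

*(ii) $C_k=C_\infty+\int e^{ik\omega}F(\omega)$, where $C_\infty$ is symmetric and $I\preceq F\preceq\kappa I$.*

*With $B$ as in (3), put*

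$$g=\|Q\|_\infty\|R\|_\infty,\qquad
\varepsilon=\max_{|k|<T}|\hat C_k-C_k|,\qquad
\delta=32\kappa T^2(1+\|B\|)\,\varepsilon.$$

*If $\delta\le1/(4g\sqrt p)$, then the objective in (4) is strongly convex, and*

$$\|\hat B-B\|\le\delta,\qquad\|\hat W-W\|\le6g^2\delta.$$

*In particular, the exact second moments of $T\le47\kappa^2p$ consecutive periods determine $W$ within this class.*

The matrix $C_\infty$ contains the mean and the permanent tastes. It may be arbitrarily large.

The proof of Theorem 1 used $\bar F^{-1}$, which in general involves infinitely many lags. The following lemma replaces (6). It needs no smoothness of $F$.

**Lemma 2.** *Under (ii), every real sequence $D=(D_j)_{-p\le j<p}$ satisfies*

$$\frac{\|D\|^2}{2\kappa}\le h(D)+q\,\|D\|\,\|\mathcal LD\|.$$

*Proof.* Put $Y=DF-\bar FD^\top$. The matrix $C_\infty$ cancels in $\mathcal L$, so $(\mathcal LD)_k$ is the $k$th coefficient of $dY$. We test $Y$ against a trigonometric polynomial that vanishes at $\omega=0$.

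*Step 1: a substitute for $\bar F^{-1}$.* We use the classical Fejér–Korovkin kernel $\psi=|\sum_{j=1}^{q+1}c_j\zeta^j|^2$, where $c_j\propto\sin\frac{\pi j}{q+2}$ and $\sum c_j^2=1$. It is even and non-negative, with degree $q$ and mean one. It satisfies $\int\psi|d|^2=4\sin^2\frac{\pi}{2q+4}$. By Cauchy–Schwarz, $\int\psi|d|\le\pi/q$. Define the convolutions

$$\Gamma=\psi*\bar F,\qquad P=\psi*\Gamma^{-1}.$$

Then $P$ is Hermitian, has degree at most $q$, and satisfies $\kappa^{-1}I\preceq P\preceq I$. Since $F\succeq I$,

$$\langle PD,DF\rangle\ge\|D\|^2/\kappa. \tag{8}$$

With $Z=D^\top D^*$, we have

$$\langle PD,\bar FD^\top\rangle=\int_\omega\int_\nu\psi(\omega-\nu)\operatorname{tr}\big(\Gamma(\omega)^{-1}\bar F(\nu)Z(\nu)\big).$$

Replacing $Z(\nu)$ by $Z(\omega)$ turns this into $\int\operatorname{tr}Z=h(D)$. The replacement changes the trace by at most

$$\kappa\,|D(\nu)-D(\omega)|\,\big(|D(\nu)|+|D(\omega)|\big).$$

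Parseval's identity gives $\|D(\cdot+s)-D\|\le p\,|d(s)|\,\|D\|$. Integrating and applying Cauchy–Schwarz, we obtain

$$\big|\langle PD,\bar FD^\top\rangle-h(D)\big|\le\frac{2\pi\kappa p}{q}\|D\|^2. \tag{9}$$

*Step 2: removing frequency zero.* Let $\chi=1-|q^{-1}\sum_{j=0}^{q-1}\zeta^j|^2$. Then $0\le\chi\le1$ and $\int(1-\chi)=1/q$. Pointwise, $|Y|\le2\kappa|D|$ and $|D|^2\le2p\|D\|^2$. Thus

$$|\langle(1-\chi)PD,Y\rangle|\le\frac{4\kappa p}{q}\|D\|^2. \tag{10}$$

Since $(2\pi+4)\kappa p/q\le1/(2\kappa)$, inequalities (8)–(10) give

$$\operatorname{Re}\langle\chi PD,Y\rangle\ge\frac{\|D\|^2}{2\kappa}-h(D). \tag{11}$$

*Step 3: only finitely many lags are used.* The function $\chi$ is a convex combination of the functions $1-\zeta^j$ with $|j|<q$. So $\chi/\bar d$ is a trigonometric polynomial whose degree and modulus are at most $q$. Hence $\Phi=(\chi/\bar d)PD$ has degree at most $2q+p$, and $\|\Phi\|\le q\|D\|$. It follows that

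$$|\langle\chi PD,Y\rangle|=|\langle\Phi,dY\rangle|\le q\|D\|\|\mathcal LD\|.$$

Together with (11), this proves the lemma. ∎

*Proof of Theorem 3.*

*Convexity.* Young's convolution inequality gives $\|(\hat{\mathcal L}-\mathcal L)D\|\le8T\varepsilon\|D\|$. Since $g\ge1$, the condition on $\delta$ implies $8Tq\varepsilon\le1/(4\kappa)$. By Lemma 2,

$$\frac{\|D\|^2}{4\kappa}\le h(D)+q\|D\|\|\hat{\mathcal L}D\|
\le h(D)+\frac{\|D\|^2}{8\kappa}+2\kappa q^2\|\hat{\mathcal L}D\|^2.$$

Write $\rho=4\kappa q^2$. The quadratic part of the objective (4) therefore satisfies

$$h(D)+\rho\|\hat{\mathcal L}D\|^2\ge\frac{\|D\|^2}{8\kappa}+\frac\rho2\|\hat{\mathcal L}D\|^2. \tag{12}$$

This proves strong convexity.

*The error of $\hat B$.* Lemma 1 and the symmetry of $C_\infty$ give $\mathcal E(B)=0$. Consequently $\|\hat{\mathcal E}(B)\|\le8T\varepsilon(1+\|B\|)$.

Put $D=\hat B-B$. Since $h(B)=0$ and $B,\hat B\ge0$,

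$$\sum_j\operatorname{tr}(B_jD_j)=\sum_j\operatorname{tr}(B_j\hat B_j)\ge0.$$

The objective at $\hat B$ is at most its value at $B$. Expanding the difference and using (12), we get

$$0\ge\frac{\|D\|^2}{8\kappa}+\frac\rho2\|\hat{\mathcal L}D\|^2-2\rho\|\hat{\mathcal E}(B)\|\|\hat{\mathcal L}D\|
\ge\frac{\|D\|^2}{8\kappa}-2\rho\|\hat{\mathcal E}(B)\|^2.$$

Hence $\|D\|\le8\kappa q\|\hat{\mathcal E}(B)\|\le\delta$.

*The error of $\hat W$.* Write $V=W+H$. Since $\bar QX=Q$, the residual in (5) equals

$$(HR-\overline{HR})Q-\bar H\,dD+\bar Q\,dD.$$

The series $HR$ has only positive powers of $\zeta$, so it is orthogonal to its conjugate. The first term therefore has norm at least $\sqrt2\|H\|/g$. The second has norm at most $2\sqrt{2p}\,\delta\|H\|\le\|H\|/(\sqrt2g)$. The third has norm at most $2\|Q\|_\infty\delta$, and it is the entire residual when $H=0$.

Comparing the minimizer with $H=0$ gives

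$$\frac{\|\hat W-W\|}{\sqrt2\,g}\le4\|Q\|_\infty\delta.$$

Finally, $\int R=I$ implies $\|R\|_\infty\ge1$, so $\|Q\|_\infty\le g$. The stated bound follows. ∎

**Sample size.** Suppose the users are independent and $\mathbb E|x_t|^4\le\beta^2$. Then $\mathbb E\varepsilon^2\le T\beta^2/m$. By Markov's inequality, $\varepsilon\le\beta\sqrt{T/(\alpha m)}$ with probability at least $1-\alpha$. Once $m$ is large enough for this bound to meet the condition on $\delta$, with the same probability

$$\|\hat W-W\|\le192\,g^2\kappa\,T^{5/2}(1+\|B\|)\,\frac{\beta}{\sqrt{\alpha m}}.$$

Suppose every edge kernel has Euclidean norm at least $\gamma$, and the right side is below $\gamma/2$. Thresholding the estimated kernels at $\gamma/2$ then returns the exact graph.

**Efficiency.** Under the hypotheses of Theorem 3, $\|\hat{\mathcal L}D\|\le5\kappa\|D\|$. By (12), the Hessian of (4) has condition number $O(\kappa^4q^2)$. Projected gradient descent therefore converges geometrically, at a rate depending only on $\kappa$ and $p$. Each step takes time polynomial in $n$ and $T$.

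### E. Logs Observed from Their Start

Wang et al. assume that all interactions are logged, and most of their datasets have very short sequences. When there is no unrecorded past, a much shorter window suffices.

**Theorem 4.** *Suppose $x_t=0$ for $t\le0$, and (1) holds for $t\ge1$ with non-negative acyclic effects. Let the background be order-neutral, but not necessarily stationary, and let $S=\operatorname{Cov}(x_1)\succ0$. Define*

$$\Delta_l=\operatorname{asym}\operatorname{Cov}\Big(x_{l+1}-\sum_{j<l}W_jx_{l+1-j},\ x_1\Big).$$

*Then $W_l$ is the unique solution of the non-negative least-squares problem*

$$\min_{V\ge0}\ \big|S^{-1/2}(VS-\Delta_l)S^{-1/2}\big|^2. \tag{13}$$

*Hence the first $l+1$ baskets determine $W_1,\dots,W_l$ recursively.*

*Proof.* The first argument of the covariance equals $W_lx_1+z_{l+1}$, and $x_1=z_1$. Order-neutrality gives $\Delta_l=W_lS-SW_l^\top$. For $V=W_l+D$, we have $VS-\Delta_l=DS+SW_l^\top$. The objective thus exceeds its value at $W_l$ by

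$$|S^{-1/2}DS^{1/2}|^2+2\operatorname{tr}(DW_l).$$

Since $\operatorname{tr}(W_l^2)=0$, the last trace equals $\operatorname{tr}(VW_l)\ge0$. The excess is positive unless $D=0$. ∎

This length is optimal, because $W_l$ does not enter the first $l$ baskets.

### F. Cluster-level Causal Graph

Causer places its DAG on $K$ overlapping clusters, while the theorem in [1] concerns the item-level objective. Overlap can create cycles between items even when the cluster graph is acyclic. The following formulation allows for this.

Let $y_t\in\mathbb N^K$ count hidden cluster-level interactions, and let $y$ follow (1). Each interaction with cluster $k$ is independently recorded as item $a$ with probability $\Theta_{ak}$, where the columns of $\Theta$ sum to one. Let $x_t$ be the resulting item counts. Assume that all items and clusters have positive mean counts. The *membership vector* $\phi_a$ of item $a$ has entries

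$$\phi_{ak}=\Theta_{ak}\,\mathbb Ey_t^k/\mathbb Ex_t^a.$$

Averaged over memberships, the lag-$l$ effect of item $a$ on item $b$ is

$$\sum_{k,k'}\phi_{ak}(W_l)_{k'k}\Theta_{bk'}=(\mathbb Ex_t^b)\,\phi_a^\top W_l^c\phi_b,
\qquad (W_l^c)_{kk'}=\frac{(W_l)_{k'k}}{\mathbb Ey_t^{k'}}.$$

This is the bilinear rule of [1], multiplied by the popularity of $b$.

**Corollary 2.** *Suppose $y$ satisfies the hypotheses of Theorem 1 and $\Theta$ has rank $K$. Put $N_y=\mathbb E[y_ty_t^\top]-\operatorname{diag}(\mathbb Ey_t)$. The first two moments of $x$ determine $\Theta$ and the cluster-level effects, up to relabeling of clusters, in either of these cases:*

*(i) the membership vectors are known;*

*(ii) $N_y$ is nonsingular, and every cluster has an anchor item that belongs to it alone. The anchors need not be known.*

*Proof.* Define $N_x$ in the same way as $N_y$. The multinomial moment formulas give

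$$\mathbb Ex_t=\Theta\,\mathbb Ey_t,\qquad N_x=\Theta N_y\Theta^\top,\qquad
C_k=\Theta\,\mathbb E[y_{t+k}y_t^\top]\,\Theta^\top\quad(k\ne0).$$

Once $\Theta$ is known, a left inverse recovers the mean and autocovariances of $y$, and Theorem 1 applies.

In case (i), the $k$th column of $\Theta$ is the normalization of $(\phi_{ak}\mathbb Ex_t^a)_a$.

In case (ii), we use the anchor argument of [3], [4]. The rows of $N_x$ are non-negative combinations of the $K$ linearly independent rows of $N_y\Theta^\top$. The anchors supply a positive multiple of each of these $K$ rows. They therefore generate the extreme rays of the cone spanned by the rows of $N_x$. Expanding the rows of $N_x$ along these rays gives the columns of $\Theta$ up to order and scale. The column sums fix the scale. ∎

## IV. Related Work

**Relation with sequential recommendation.** Our question and the three principles come from Wang et al. [1]. Their theorem allows nonlinear mechanisms, assumes no latent confounding and concludes Markov equivalence. Ours assumes linear effects, allows time-varying confounding and recovers the effects exactly. Neither contains the other.

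**Relation with causal discovery under confounding.** Ver Steeg and Galstyan [5] test for influence in the presence of arbitrary static hidden traits. Mazaheri et al. [6] generically identify a Markov equivalence class with a bounded number of latent classes. For time-varying confounders, existing approaches use a finite hidden autoregressive state [7], instrumental processes [8], [9], sparse-plus-low-rank structure [10], or rank constraints under conditions on hidden paths [11]. Jung and Lee [12] show that second-order information does not in general separate common signals from excitation in Hawkes models. We know of no earlier result that identifies every excitatory DAG, with unknown order and kernels, against all nondegenerate order-neutral backgrounds.

**Relation with time reversal.** It is well known that mixtures of independent sources have symmetric cross-covariances. This fact underlies the imaginary coherency of Nolte et al. [13] and the time-reversal tests of Haufe et al. [14]. Winkler et al. [15] prove that time-reversed Granger causality finds the correct direction for two series with one-way influence and uncorrelated white residuals.

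Shahrampour and Preciado [16] reconstruct non-negative networks without reciprocal edges from spectral asymmetry. They assume identical node dynamics and uncorrelated inputs with a common spectrum. Their positive-part rule is the closest precursor of our argument, and it corresponds to the case $S=I$ of (13). We allow an unknown dense input spectrum and a different unknown kernel on every edge.

**Relation with continuous DAG learning.** Trace penalties for cycles originate in NOTEARS [2]. Rey et al. [17] exploit non-negative weights, with a recovery guarantee that requires the noise covariance to be known up to scale. Our program acts on the mirror filter and needs only bounds on the observed spectrum. Its sign argument is akin to the uniqueness argument for monotone linear complementarity problems [18].

## V. Examples and Ablation Studies

This section contains exact calculations. We report no experiments on real data.

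### A. Comparison with Simpler Rules

*Prediction creates false edges.* Take two items with no causal relation. Let $x_t=s_t\mathbf 1+\xi_t$, where $\xi$ is standard white noise. The hidden interest $s$ is independent of $\xi$, with variance $c_0$ and lag-one covariance $c_1>0$. Regressing $x_t$ on $x_{t-1}$ gives the coefficient $c_1/(1+2c_0)>0$ in every entry. By Theorem 1, the only excitatory acyclic explanation with a nondegenerate order-neutral background is the empty graph.

*Pairwise precedence reverses true edges.* In the setting of Theorem 4, take the chain $1\to2\to3$ with lag-one weights $0.4$ and $0.1$. Let $S$ be the identity, except that $S_{13}=S_{31}=1/2$. Then

$$(\Delta_1)_{32}=0.1-0.4\cdot\tfrac12=-0.1.$$

Item 3 appears to precede item 2, although item 2 causes it. Program (13) returns the true chain.

### B. Ablation Studies

*Without acyclicity.* Theorem 2 covers every cycle. For loops and two-cycles there are also elementary examples. If $W_1$ is symmetric and stable, all other lags vanish, and $z$ is standard white noise, then $x$ is itself order-neutral. The empty graph then explains it too.

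*Without order-neutrality.* Every log is explained by $W=0$ and $z=x$.

*Without excitation.* Let $z$ be standard Gaussian white noise, with $x_t^1=z_t^1$ and $x_t^2=x_{t-1}^1+z_t^2$. Put

$$z_t'=\big(x_t^1+\tfrac12x_{t-1}^2,\ x_t^2\big).$$

Its cross-covariance equals one at lags $\pm1$ and zero elsewhere, so it is order-neutral. It is also nondegenerate. Thus "1 excites 2" and "2 inhibits 1" describe the same process.

### C. Influence of the Window Length

With an unrecorded past, the required window must depend on the conditioning of the spectrum.

**Proposition 1.** *For every $T$, there are two stationary Gaussian models on two items that give $(x_1,\dots,x_T)$ the same law. The first has only the edge $1\to2$, with weight $1/2$ at lag one. The second has only the edge $2\to1$, with weight $1/2$ at lag two. Both backgrounds are order-neutral, with bounded and uniformly positive definite spectral densities.*

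*Proof.* On the band $2\pi/3\le|\omega|\le\pi$, let

$$F_0=\begin{pmatrix}1&\frac i2\sin\omega\\[2pt]-\frac i2\sin\omega&-\frac1{2\cos\omega}\end{pmatrix},$$

and let $F_0=0$ elsewhere. This matrix is uniformly positive definite on the band. For either model, direct multiplication shows that $\Sigma_0=QF_0Q^*$ is real. It remains to make the spectrum positive off the band without changing the first $T$ covariances.

Fix one model. On bounded, even, real symmetric functions $\Sigma$, define the linear map

$$\Lambda(\Sigma)=\Big(\int e^{ik\omega}R\Sigma R^*\Big)_{0\le k<T}.$$

Any real linear functional of $\Lambda(\Sigma)$ has the form $\int\operatorname{tr}(\Sigma\Pi)$, where $\Pi$ is an even, real symmetric trigonometric polynomial. If the functional vanishes for all $\Sigma$ supported on the band, then $\Pi$ vanishes on the band, and hence everywhere. Functions supported on the band therefore attain the entire finite-dimensional range of $\Lambda$.

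Choose such a function $\Sigma_1$ with $\Lambda(\Sigma_1)=\Lambda(I)$. For small $\eta>0$, the density $\Sigma_0+\eta(I-\Sigma_1)$ is bounded and uniformly positive definite. It gives $x$ the same first $T$ covariances as $F_0$. Doing this for both models, with centered Gaussian backgrounds, proves the claim. ∎

## VI. Conclusion, Limitation and Future Work

**Conclusion.** In stationary nondegenerate linear models, excitation, acyclicity and order-neutral confounding together determine all causal effects. None of the three can be dropped. The DAG assumption thus has a precise role in sequential recommendation: it separates triggered behavior from changing preference. For non-negative effects with bounded delays and a well-conditioned spectrum, convex optimization carries out this separation.

**Limitation and Future Work.** Our effects are additive, constant in time and shared by all users, so the neural mechanism of Causer is not covered. Order-neutrality excludes a hidden cause that systematically reaches one item before another, as some exposure policies would. Repeat purchases are allowed through the background, but not as causal self-loops.

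The backgrounds in Theorem 2 are Gaussian, and their spectra may degenerate at finitely many frequencies. We have not proved the same converse for binary baskets or for uniformly positive definite spectra. Finally, Proposition 1 shows that the window must grow with $\kappa$, but we do not know the optimal rate.
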